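# HOW FAR CAN BYZANTINE WORKERS RAISE THE LOSS IN COMPRESSED ROBUST MODEL AGGREGATION?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Compressed robust stochastic model aggregation (C-RSA) limits the Byzantine workers to an average influence of $\varepsilon$ on each coordinate. We ask how much training loss this influence can add. We assume smooth costs, bounded stochastic gradients, a penalty large enough to keep consensus, and a sufficiently long run. For a $\rho$-weakly convex loss on a ball of radius $R$, with gradient bound at least $\max\{\varepsilon,\rho R\}$, we determine the worst-case increase up to absolute constants. It is $\varepsilon R$ in dimension one, $\varepsilon R+\rho R^2/\log^2(2+\rho R/\varepsilon)$ in dimension two, and $\varepsilon\sqrt d R+\rho R^2$ in dimension $d\ge3$. In the last case it does not vanish with the fraction of Byzantine workers. The planar case rests on a sharp quantitative Sard theorem. We also modify the master node so that, with high probability and under any attack, the loss never increases.

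***Index Terms***— Federated learning, Byzantine-robustness, weak convexity, Sard's theorem.

## 1. INTRODUCTION

A federated model is often used while it is still being trained. Its users therefore need to know whether Byzantine workers can undo progress that has already been made.

The C-RSA method of He, Zhu and Ling [1], which builds on RSA [2], appears well protected against this. Workers send only sparsified signs, so each has bounded influence on the model. For weakly convex costs, [1] bounds a time-averaged stationarity measure, with an error quadratic in the number of Byzantine workers. Order-optimal stationarity errors are now known for gradient aggregation [3, 4, 5]. However, a small gradient does not prevent a non-convex loss from slowly rising. Attackers are known to be able to stall training in flat regions [6]. Here we ask how high they can make the model climb.

Bounded influence is a form of gradient bias [6, 7], and the long-run behavior of perturbed gradient methods depends on the critical values of the loss [8]. The closest work is that of Tadić and Doucet [9]. Using Yomdin's quantitative Sard theorem [10], they bound the oscillation of the loss by a power of the bias, provided that the loss has more derivatives than variables. Power laws also hold for semialgebraic losses [11]. Neither hypothesis follows from the assumptions of [1].

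With less smoothness, the results we know are qualitative. Whitney [12] constructed a function that is not constant on an arc of critical points; see [13] for related arcs and [14] for the dynamical consequences. In the plane, the critical values form a null set when the gradient is Lipschitz [15] or the function is a difference of convex functions [16]. At this borderline smoothness, Yomdin's estimate gives no decay for the near-critical values.

Our contributions are as follows. C1 and C3 hold under Assumptions 1–4 below, for a sufficiently long run with all other parameters fixed.

**C1)** We determine the worst-case loss increase of C-RSA in every dimension, when the gradient bound is at least $\max\{\varepsilon,\rho R\}$. For $d\ge3$ and arbitrarily many identical regular workers, there is an instance on which one Byzantine worker raises the loss by order $\rho R^2$, starting from a global minimum.

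**C2)** We prove that the $\varepsilon$-critical values of a weakly convex $C^1$ function on a planar disk have measure $O(1/\log^2(1/\varepsilon))$, and that this is sharp. We know of no earlier rate.

**C3)** We add friction to the master node. With high probability the loss is then monotone under any attack. If the loss is bounded below, its partial derivatives are at most $4\varepsilon$ in magnitude in all but $O(\sqrt T)$ of the $T$ rounds.

## 2. PROBLEM STATEMENT

There are one master node, a set $\mathcal R$ of $r$ regular workers, and a set $\mathcal B$ of $b\ge1$ Byzantine workers. Regular worker $k$ has a cost $f_k$ on $\mathbb R^d$, and the master node has a regularizer $f_0$. The loss is

$$F(x)=\frac1{r+1}\Big(f_0(x)+\sum_{k\in\mathcal R}f_k(x)\Big).\tag{1}$$

Write $x^t$ for the master node's model and $x_k^t$ for the local models. They share an initial point, taken to be $0$ unless stated otherwise. At time $t$, a fresh uniformly random set of $l$ coordinates is selected. Let $P^t$ be the projection onto them, and let $\gamma=l/d$. With stochastic gradients $g_k^t$ and penalty $\lambda$, C-RSA is

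$$x_k^{t+1}=x_k^t-\alpha\big[g_k^t+\lambda P^t\,\mathrm{sign}(x_k^t-x^t)\big],\tag{2}$$

$$x^{t+1}=x^t+\Delta^t,\qquad \Delta^t=-\alpha\Big[\nabla f_0(x^t)+\lambda P^t\Big(\sum_{k\in\mathcal R}\mathrm{sign}(x^t-x_k^t)+v^t\Big)\Big].\tag{3}$$

Here $v^t=\sum_{k'\in\mathcal B}\mathrm{sign}(x^t-z_{k'}^t)$ and $\mathrm{sign}(0)=0$. The fake models $z^t_{k'}$ may depend on the costs and on everything up to and including round $t$. As in [1], we run $T$ rounds with $\alpha=1/\sqrt T$. The strength of the attack is measured by

$$\varepsilon=\frac{b\gamma\lambda}{r+1}.\tag{4}$$

On an unbounded domain even a gentle linear slope can be climbed forever, so we fix a radius $R$.

**Definition 1 (Lift).** The lift of a run is the largest value of $F(x^t)-F(x^s)$ over $0\le s\le t\le T$ such that $\|x^\tau\|\le R$ for all $s\le\tau\le t$.

An influence of norm $\varepsilon\sqrt d$ acting over a distance $R$ suggests a lift of order $\varepsilon\sqrt dR$. We will see that this is right for convex losses and for $d=1$, but fails in general.

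## 3. COMPRESSED ROBUST MODEL AGGREGATION WITH FRICTION

The attacks below work because (3) eventually obeys any persistent push. To prevent this, the master node can collect its updates in a leaking buffer $w^t\in\mathbb R^d$ and move only when the buffer is full. With $w^0=0$ and all operations element-wise, we replace the master node's step by

$$x^{t+1}=x^t+\tfrac{\alpha\gamma\lambda}{2}\,\mathrm{sign}(w^t)\,\mathbf 1\{|w^t|\ge\sqrt\alpha\},\tag{5}$$

$$w^{t+1}=w^t+\Delta^t-(x^{t+1}-x^t)-2\alpha b\gamma\lambda\,\mathrm{sign}(w^t).\tag{6}$$

> **Algorithm 1** C-RSA with Friction at Time $t$
>
> **Master node:** Broadcast $P^tx^t$ and the mask. Compute $\Delta^t$ from the received signs. Apply (5) and (6).
>
> **Regular worker $k$:** Send $P^t\mathrm{sign}(x^t-x_k^t)$. Apply (2).

The messages are those of C-RSA, and the master node never evaluates the loss. It needs an upper bound on $b$, which then replaces $b$ in (4) and (6). Dry friction has been used to absorb errors in optimization [17], and the buffer resembles Page's cumulative sum test [18].

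## 4. LOSS ANALYSIS

We state the results here and prove them in Section 5. The symbols $c_0,C_0$ denote positive absolute constants that may change between statements. The $O(\cdot)$ and $o(\cdot)$ notation and the phrase "large $T$" may depend on the instance and the parameters, but not on the attack.

### 4.1. Assumptions

**Assumption 1 (Lipschitz Continuous Gradients).** Each $\nabla f_k$, $k\in\mathcal R\cup\{0\}$, is $L$-Lipschitz.

**Assumption 2 (Weak Convexity).** For some $\rho>0$, the function $F+\frac\rho2\|\cdot\|^2$ is convex.

**Assumption 3 (Bounded Gradients).** Given the past, $g_k^t$ has mean $\nabla f_k(x_k^t)$. Moreover, $\|g_k^t\|_\infty\le M$ almost surely, and $\|\nabla f_k\|_\infty\le M$ for $k\in\mathcal R\cup\{0\}$.

**Assumption 4 (Large Penalty).** $\gamma\lambda\big(1-\frac b{r+1}\big)>2M$.

The first three follow [1], with an almost sure bound in place of a second-moment bound. Assumption 4 is additional, and it keeps the local models close to $x^t$. It holds, for example, when $\gamma\lambda=3M$ and $b\le r/3$, in which case $\varepsilon=3Mb/(r+1)$.

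### 4.2. Moreau Envelope and Near-Critical Values

For a finite $\rho$-weakly convex function $G$, consider the Moreau envelope [19]

$$G^{\rho}(x)=\min_y\ G(y)+\rho\|x-y\|^2 .$$

The function $G^\rho-\rho\|\cdot\|^2$ is concave and $G^\rho+\rho\|\cdot\|^2$ is convex, so $\nabla G^\rho$ is $2\rho$-Lipschitz. If $g$ is a subgradient of $G$ at $x$, then $x$ is the proximal point of $x'=x+g/(2\rho)$. Hence

$$\nabla G^\rho(x')=g,\qquad G^\rho(x')=G(x)+\|g\|^2/(4\rho).\tag{7}$$

Define the set of near-critical values

$$V(F)=\{F(x):\ \|x\|\le R,\ \|\nabla F(x)\|\le\varepsilon\sqrt d\},$$

and write $|V(F)|$ for its Lebesgue measure. Let

$$\Lambda=\varepsilon\sqrt d\,R+\rho R^2\cdot\begin{cases}0,&d=1,\\ 1/\log^2(2+\rho R/\varepsilon),&d=2,\\ 1,&d\ge3.\end{cases}\tag{8}$$

**Theorem 1 (Sharp Sard Bound).** *Let $\rho,R,\varepsilon>0$.*

*(a) Every $\rho$-weakly convex $C^1$ function $F$ on $\mathbb R^d$ satisfies $|V(F)|\le C_0\Lambda$.*

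*(b) There is a $\rho$-weakly convex $F\ge0$ with Lipschitz gradient, $F(0)=0$ and $\|\nabla F\|_\infty\le\frac12\max\{\varepsilon,\rho R\}$, with the following property. Some polygonal path in the ball of radius $R/2$ leads from $0$ to a point where $F\ge c_0\Lambda$, and $\|\nabla F\|_\infty\le\varepsilon/2$ along it. In particular, $|V(F)|\ge c_0\Lambda$.*

### 4.3. Lift of Non-convex C-RSA

**Theorem 2 (Worst-Case Lift).**

*(a) Under Assumptions 1–4, for large $T$ and any attack, the lift of C-RSA is at most $C_0\Lambda$ with probability $1-O(1/T)$.*

*(b) Let the parameters satisfy Assumption 4 and $M\ge\max\{\varepsilon,\rho R\}$. There is an instance satisfying Assumptions 1–3, with identical regular workers and exact gradients, on which unattacked C-RSA stays at the global minimizer $0$. On this instance, for large $T$, a sequence of fake models fixed in advance achieves the following with probability $1-O(1/T)$. All iterates satisfy $\|x^t\|\le R$ and $\|\nabla F(x^t)\|_\infty\le\varepsilon$, and all iterates after the first $O(\sqrt T)$ satisfy*

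$$F(x^t)-\min F\ge c_0\Lambda .$$

Take $b=1$ and $\gamma\lambda=3M$, and let $r$ grow. The worst-case lift is then of order $1/r$ on the line, $1/\log^2r$ in the plane, and $1$ in higher dimensions. The attack affects both the last iterate and the time-averaged loss, while the gradient stays small throughout.

The instance and the required $T$ depend on $r$. The attack is necessarily slow, since by (15) below the loss gains at most about $\alpha d\varepsilon^2/4$ per round on average.

The functions in Theorem 1(b) have a fractal structure. The next example shows that this is unnecessary once $d$ is of order $\log r$. It uses the angle-doubling idea of Nesterov's Chebyshev–Rosenbrock function [20]. Identify $\mathbb R^{2m}$ with $\mathbb C^m$. Fix a smooth, compactly supported $\nu:\mathbb C\to\mathbb C$ with $\nu(\zeta)=\zeta/|\zeta|$ near the unit circle, and set

$$F(\zeta)=|\nu(\zeta_1)-1|^2+\sum_{i=2}^m|\nu(\zeta_i)-\nu(\zeta_{i-1})^2|^2.\tag{9}$$

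The partial derivatives of any fixed order of this least-squares loss are bounded independently of $m$.

**Proposition 1.** *Let $f_0=0$ and $f_k=(1+1/r)F$, with $F$ in (9) and exact gradients. Start C-RSA at $(1,\dots,1)$, where $F=0$. Suppose that Assumptions 3 and 4 hold and $\varepsilon\ge2^{3-m}$. Then, for large $T$ and with probability $1-O(1/T)$, an attack keeps all coordinates in $[-2,2]$ and achieves $F(x^T)=4-o(1)$.*

### 4.4. Convergence with Friction

**Theorem 3 (Monotone Loss).** *Suppose that Assumptions 1, 3 and 4 hold and $F$ is bounded below. For large $T$ and any attack, Algorithm 1 satisfies the following with probability $1-O(1/T)$.*

*(a) $F(x^{t+1})\le F(x^t)$ for every $t<T$.*

*(b) The coordinates of $x^t$ change only $O(\sqrt T)$ times in total.*

*(c) $\|\nabla F(x^t)\|_\infty\le4\varepsilon$ for all but $O(\sqrt T)$ values of $t$. Consequently,*

$$\frac1T\sum_{t<T}\|\nabla F(x^t)\|^2\le16d\varepsilon^2+O(1/\sqrt T).$$

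Thus the lift is zero. The stationarity bound keeps the form obtained in [1], with a $1/\sqrt T$ term and an error quadratic in $b\lambda$.

## 5. PROOFS

### 5.1. Averaged Dynamics

**Lemma 1.** *Under Assumptions 1, 3 and 4, with probability $1-O(1/T)$, the following hold for all $0\le s<t\le T$, where $n=t-s$:*

$$\sum_{\tau=s}^{t-1}P^\tau=\gamma nI+O(\sqrt n\log T),\tag{10}$$

$$x^t-x^s=-\alpha\sum_{\tau=s}^{t-1}\Big[\nabla F(x^\tau)+\frac{\lambda P^\tau v^\tau}{r+1}\Big]+O(\alpha\sqrt n\log T).\tag{11}$$

*For Algorithm 1 the same holds with $(w^t-w^s)/(r+1)$ added on the left of (11) and $2\varepsilon\,\mathrm{sign}(w^\tau)$ added inside the bracket.*

*Proof.* Fix a coordinate and treat all vectors as scalars. Write $x_0=x^t$ and $g_0=\nabla f_0(x^t)$, and let bars denote averages over $\mathcal R\cup\{0\}$. Put

$$U^2=\sum_k(x_k-\bar x)^2,\qquad D=\sum_k|x_k-x_0|\ge U.$$

We have $|x_0-\bar x|\le D/(r+1)$ and

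$$\Big|\sum_k(x_k-\bar x)g_k\Big|=\Big|\sum_k(x_k-x_0)(g_k-\bar g)\Big|\le2MD.$$

Expanding (2) and (3) therefore gives

$$(U^{t+1})^2\le (U^t)^2-2\alpha D\Big[\lambda P^t\Big(1-\frac b{r+1}\Big)-2M\Big]+O(\alpha^2).$$

By Assumption 4 and Jensen's inequality, there are $c,C>0$ such that $U$ has conditional drift at most $-c\alpha$ whenever $U\ge C\alpha$. Its increments are $O(\alpha)$.

For Algorithm 1, take instead $U=|x_k-x_0|$ for each $k$. When $U\ge C\alpha$, its drift is at most $\alpha(M+\gamma\lambda/2-\gamma\lambda)<0$.

Apply Azuma's inequality and a union bound to the bounded martingale differences $P^t-\gamma$, $g_k^t-\nabla f_k(x_k^t)$ and $(U^{t+1}-\mathbb E_tU^{t+1})/\alpha$. With probability $1-O(1/T)$, their sums over all windows of length $n$ are $O(\sqrt{n\log T})$. This proves (10). Going back to the last time at which $U\le C\alpha$, it also gives

$$U^t\le O(\alpha)+\max_n\big[O(\alpha\sqrt{n\log T})-c\alpha n\big]=O(\alpha\log T).$$

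Now add all the updates, including (6) in the case of Algorithm 1. The regular workers' signs cancel. Divide by $r+1$, replace each local model by $x^\tau$, and replace each stochastic gradient by its mean. The total error is

$$O\big(\alpha\log T+n\alpha^2\log T+\alpha\sqrt{n\log T}\big).$$

Since $n\alpha\le\sqrt n$, this proves (11). ∎

From now on, statements about the algorithms are made on this event. We often use that, for any fixed $c>0$,

$$\alpha\sqrt n\log T\le c\alpha n+O(\alpha\log^2T).\tag{12}$$

### 5.2. Proof of Theorem 1(a)

Write $\bar\varepsilon=\varepsilon\sqrt d$ and $V=V(F)$, and assume $V\neq\emptyset$. If $\|\nabla F(x)\|\le\bar\varepsilon$, weak convexity gives

$$F(x)-F(x')\le\bar\varepsilon\|x-x'\|+\tfrac\rho2\|x-x'\|^2.$$

Hence $|V|\le2\bar\varepsilon R+2\rho R^2$. This settles $d\ge3$, and also $d=2$ when $\bar\varepsilon\ge\rho R$. For $d=1$,

$$|V|\le\int_{\{|x|\le R,\ |F'|\le\varepsilon\}}|F'|\le2\varepsilon R.$$

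It remains to treat $d=2$ with $\delta:=\bar\varepsilon/(4\rho R)<1/4$.

**Normalization.** Let

$$u(x)=\frac13\Big(\frac{F^\rho(2Rx)}{8\rho R^2}+(\|x\|-1)_+^2\Big),\qquad V'=\frac V{24\rho R^2}.$$

Then $\nabla u$ is $1$-Lipschitz. By (7), each $y\in V'$ has a point $p_y$ in the unit disk with

$$\|\nabla u(p_y)\|\le\delta,\qquad|u(p_y)-y|\le\delta^2/2.$$

Comparing with such a point shows that the first summand in the parentheses has gradient norm at most $\|x\|+1+\delta$. Thus $\|\nabla u(x)\|\ge(\|x\|-3-\delta)/3$, and $\{\|\nabla u\|\le1\}$ lies in the disk of radius $7$.

Let $\eta_j=2^{j+1}\delta$ for $0\le j\le N$, where $N$ is the largest index with $\eta_N\le1/2$. For $y\in\mathbb R$, define

$$S_j(y)=\{x:|u(x)-y|\le\eta_j^2,\ \|\nabla u(x)\|\le\eta_j\},\qquad a_j(y)=\frac{\mathrm{area}\,S_j(y)}{\eta_j^2}.$$

**An isoperimetric estimate.** Let $\psi(s)=\min\{1,(2-|s|)_+\}$ and

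$$\varphi=\psi\big((u-y)/\eta_j^2\big)\,\psi\big(\|\nabla u\|/\eta_j\big).$$

This function is Lipschitz, has compact support, and equals $1$ on $S_j(y)$. Its second factor varies only where $\|\nabla u\|\ge\eta_j$, so $\|\nabla\varphi\|\le2\|\nabla u\|/\eta_j^2$ almost everywhere. The planar Sobolev inequality $\|\varphi\|_{L^2}\le\frac12\|\nabla\varphi\|_{L^1}$ gives

$$\sqrt{a_j(y)}\le\eta_j^{-3}\int\|\nabla u\|\,\mathbf 1\{|u-y|\le2\eta_j^2,\ \|\nabla u\|\le2\eta_j\}\,dx.\tag{13}$$

For fixed $x$, the admissible $y$ have measure at most $4\eta_j^2$. Also, $\sum_j(s/\eta_j)\mathbf 1\{s\le2\eta_j\}\le4$ for every $s\ge0$. Integrating (13) over $y$ and summing over $j$ therefore yields

$$\sum_{j\le N}\int_{\mathbb R}\sqrt{a_j}\le16\cdot49\pi .$$

The same calculation has a local version. Let $J$ be an interval of length $\eta_j^2/2$ containing $y$. If $i<j$ and $y'\in J$, the integrand in (13) for $(i,y')$ vanishes outside $S_j(y)$. Consequently,

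$$\sum_{i<j}\frac1{|J|}\int_J\sqrt{a_i}\le\frac{16\,\mathrm{area}\,S_j(y)}{|J|}=32\,a_j(y).\tag{14}$$

**Growth across scales.** Partition $\mathbb R$ into intervals of length $\eta_j^2/2$, with the partitions nested in $j$. Let $q_j(y)\in[0,1]$ be the fraction of the level-$j$ interval containing $y$ that is occupied by $V'$. We claim that

$$\sqrt{a_j(y)}\ge(j+1)\,q_j(y)/128 .$$

Suppose first that $j=0$ and $q_0(y)>0$. Choose $y'\in V'$ within $\eta_0^2/2$ of $y$. On the disk of radius $\delta$ around $p_{y'}$, we have $\|\nabla u\|\le\eta_0$ and $|u-y'|\le2\delta^2=\eta_0^2/2$. So this disk lies in $S_0(y)$, and $a_0(y)\ge\pi/4$.

For $j\ge1$, apply (14) to the level-$j$ interval containing $y$. Each $q_i$ with $i<j$ has average $q_j(y)$ on this interval. By induction,

$$a_j(y)\ge\frac{j(j+1)}{2\cdot32\cdot128}\,q_j(y)\ge\frac{(j+1)^2q_j(y)^2}{128^2},$$

which proves the claim.

Since $\int q_j=|V'|$, we obtain $|V'|(N+1)(N+2)/256\le784\pi$. As $N+1$ is of order $\log(1/\delta)$, it follows that $|V|\le C_0\rho R^2/\log^2(2+\rho R/\varepsilon)$. ∎

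### 5.3. Proof of Theorem 1(b)

It suffices to attain each term of (8) separately.

For the first term, let $a=3R/(8\sqrt d)$ and

$$F(x)=\frac\varepsilon2\sum_j\Big(\sqrt{x_j^2+a^2}-a\Big).$$

This function is convex and satisfies $\|\nabla F\|_\infty\le\varepsilon/2$. The segment from $0$ to the point with all coordinates $R/(2\sqrt d)$ ends at the value $\varepsilon\sqrt dR/8$.

For the second term, we build a finite Whitney-type set [12] on the pattern of Hilbert's curve. Let $m=\min\{d,3\}\in\{2,3\}$, and work in $[0,1]^m\subset\mathbb R^d$.

**The pattern.** Label the $2^m$ half-size subcubes by the corners they contain. Order them, and choose points $p_0,\dots,p_{2^m}$, as follows.

| $m$ | Subcubes | Coordinates of $2p_0,2p_1,\dots$ |
|---|---|---|
| 2 | 00, 01, 11, 10 | 00, 01, 11, 21, 20 |
| 3 | 000, 010, 011, 001, 101, 111, 110, 100 | 000, 010, 011, 012, 112, 212, 211, 210, 200 |

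Consecutive subcubes share a facet, and $p_{i-1}p_i$ is an edge of the $i$th subcube. Shrink that subcube toward its corner, to a cube $Q_i$ of side $\sigma=(1-\theta)/2$. The two images of $p_i$, in $Q_i$ and $Q_{i+1}$, are joined by an axis-parallel segment $J_i$ of length $\theta$.

**The set.** We define compact sets $E_n$ with heights $h_n:E_n\to[0,1]$. Start from $E_0=\{0,e_1\}$, with heights $0$ and $1$.

To form $E_{n+1}$, map the unit cube onto each $Q_i$ by a similarity taking $0$ and $e_1$ to the images of $p_{i-1}$ and $p_i$. Give the resulting copy of $E_n$ the heights $(i-1+h_n)/2^m$. Then add the segments $J_i$, with constant heights $i/2^m$.

By induction, $h_n(0)=0$ and $h_n(e_1)=1$, and some polygonal path in the cube joins $0$ to $e_1$ within distance $\sigma^n$ of $E_n$. We claim that

$$|h_n(p)-h_n(p')|\le A_n\|p-p'\|^2,\qquad A_0=1,\quad A_{n+1}=\max\Big\{\theta^{-2},\frac{A_n}{2^m\sigma^2}\Big\}.$$

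Suppose that $p,p'\in E_{n+1}$ both lie in $J_{i-1}\cup Q_i\cup J_i$ for some $i$. Projecting them onto $Q_i$ preserves their heights and does not increase their distance, so the induction hypothesis applies.

Otherwise, associate each $Q_i$ with its corner of the unit cube, and each $J_i$ with the edge between two consecutive corners. The pieces containing $p$ and $p'$ then correspond to disjoint faces. In some coordinate, one piece lies in $[0,\sigma]$ and the other in $[1-\sigma,1]$. Thus $\|p-p'\|\ge\theta$, which proves the claim.

Take $n=\lceil\log_2(2+\rho R/\varepsilon)\rceil$. For $m=3$, the choice $\theta=1/5$ gives $A_n\le25$. For $m=2$, the choice $\theta=1/(n+1)$ gives $A_n\le e^2(n+1)^2$.

**The function.** Put $\ell=R/4$ and $H=\rho\ell^2/(4A_n)$. Define

$$G(x)=\max\Big\{0,\ \max_{p\in E_n}\big[Hh_n(p)-\tfrac\rho4\|x-\ell p\|^2\big]\Big\},\qquad F=G^{\rho/2}.$$

The function $G$ is $\rho/2$-weakly convex, so $\nabla F$ is $\rho$-Lipschitz. For $p\in E_n$, the claim shows that $G(\ell p)=Hh_n(p)$ and that $0$ is a subgradient there. By (7), $F(\ell p)=Hh_n(p)$ and $\nabla F(\ell p)=0$.

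Along the scaled path we therefore have $\|\nabla F\|\le\rho\ell2^{-n}\le\varepsilon/4$. The path lies in the ball of radius $R/2$, and $F$ goes from $0$ to $H$ along it. Since $0\le F\le H$, we also have $\|\nabla F\|\le\sqrt{2\rho H}\le\rho R/4$ everywhere. Finally, $H$ is at least an absolute constant times the second term of (8). ∎

### 5.4. Proofs of Theorem 2 and Proposition 1

**Proof of Theorem 2(a).** Let $n=\lceil\alpha^{-1/2}\rceil$, so that $n\alpha\to0$ and $\sqrt n\log T=o(n)$. Single steps have size $O(\alpha)$. By Lemma 1,

$$x^{t+n}-x^t=-n\alpha\big(\nabla F(x^t)+e+o(1)\big)\quad\text{for some }\|e\|_\infty\le\varepsilon.$$

Smoothness then gives, uniformly in $t$,

$$F(x^{t+n})-F(x^t)\le-n\alpha\Big[\|\nabla F(x^t)\|\big(\|\nabla F(x^t)\|-\varepsilon\sqrt d\big)-o(1)\Big].\tag{15}$$

Fix a level $y\notin V(F)$. By compactness, there is $a>0$ such that $\|\nabla F(x)\|\ge\varepsilon\sqrt d+a$ whenever $\|x\|\le R$ and $|F(x)-y|\le a$.

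Suppose that $F(x^s)\le y$, and consider the times $s,s+n,s+2n,\dots$ while the iterates remain in the ball. If the loss is in $[y-a,y]$, it decreases by (15). If it is below $y-a$, it rises by at most $O(n\alpha)<a$. Hence the loss stays below $y+o(1)$ until the iterates leave the ball.

Every interval longer than $|V(F)|$ contains a level outside $V(F)$. So there is a finite set of such levels with the following property: each value $y_0$ of $F$ on the ball has one of them in $[y_0,\,y_0+|V(F)|+\Lambda]$. The lift is therefore at most $|V(F)|+\Lambda+o(1)$, and Theorem 1(a) completes the proof. ∎

**Lemma 2 (Steering).** *Suppose that Assumptions 1, 3 and 4 hold, and that $\|\nabla F\|_\infty\le\varepsilon/2$ along a path of finite length starting at $x^0$. Let all Byzantine workers use a fake model $z^t$ that travels along the path at speed $\alpha\varepsilon/8$ per round and then stops. Then $\max_{t\le T}\|x^t-z^t\|_\infty=o(1)$.*

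*Proof.* Fix any $a>0$ small enough that $\|\nabla F\|_\infty\le5\varepsilon/8$ within $\ell_\infty$-distance $a$ of the path. Let $t$ be the first time at which $\|x^t-z^t\|_\infty>a$, say $x_j^t-z_j^t>a$.

Let $s-1$ be the last earlier time at which $x_j\le z_j$. Then $x_j^s-z_j^s=O(\alpha)$, and $v_j^\tau=b$ for $s\le\tau<t$. With $n=t-s$, (10)–(12) give

$$x_j^t-z_j^t\le O(\alpha)+n\alpha\varepsilon\big(\tfrac58-1+\tfrac18\big)+O(\alpha\sqrt n\log T)\le O(\alpha\log^2T).$$

For large $T$ this contradicts $x_j^t-z_j^t>a$. ∎

**Proof of Theorem 2(b).** Take $F$ from Theorem 1(b), with $f_0=0$ and $f_k=(1+1/r)F$. Assumptions 1–3 hold. Without an attack, all gradients and signs vanish at $0$, so nothing moves. Under the attack of Lemma 2, the fake model reaches the end of the path in $O(\sqrt T)$ rounds, and $x^t$ follows it within $o(1)$. ∎

**Proof of Proposition 1.** Near the torus $|\zeta_i|=1$, the loss depends only on the arguments $\theta_i$ of the $\zeta_i$:

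$$F=\sum_i(2-2\cos\phi_i),\qquad\phi_1=\theta_1,\quad\phi_i=\theta_i-2\theta_{i-1}.$$

For $s\in[0,\pi]$, take $\phi_1=s$ and $\phi_i=\arcsin(2^{1-i}\sin s)$ for $i\ge2$. This defines a smooth path on the torus. For $i<m$,

$$\partial F/\partial\theta_i=2\sin\phi_i-4\sin\phi_{i+1}=0.$$

Hence $\|\nabla F\|=2\sin\phi_m\le2^{2-m}\le\varepsilon/2$ along the path. The loss goes from $0$ to $4$, and Lemma 2 applies. ∎

### 5.5. Proof of Theorem 3

Fix a coordinate. Write $x^t,w^t$ for its entries and $g^t$ for the corresponding partial derivative of $F$ at the master node's model. By Lemma 1 and (12),

$$x^t-x^s+\frac{w^t-w^s}{r+1}=-\alpha\sum_{\tau=s}^{t-1}\big[g^\tau+2\varepsilon\,\mathrm{sign}(w^\tau)\big]+e,\qquad|e|\le\tfrac98\varepsilon\alpha n+O(\alpha\log^2T).\tag{16}$$

On a window where $w>0$, the entry $x$ does not decrease, and

$$x^t-x^s+\frac{w^t-w^s}{r+1}\le-\alpha\sum_{\tau=s}^{t-1}\big(g^\tau+\tfrac78\varepsilon\big)+O(\alpha\log^2T).\tag{17}$$

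Symmetric statements hold where $w<0$.

**The buffer stays small.** While $w\ge\sqrt\alpha$, the entry $x$ rises by $\alpha\gamma\lambda/2>\alpha M\ge\alpha|g^\tau|$ per round. By (17), $w$ gains at most $O(\alpha\log^2T)$ during such a stretch. Its single increments are $O(\alpha)$, so $|w^t|\le2\sqrt\alpha$ for all $t$.

**Every move is downhill.** Let $n_0=\lfloor c/\alpha\rfloor$, with $c>0$ so small that $g$ varies by at most $\varepsilon/4$ over $n_0$ rounds. Suppose that $w^t\ge\sqrt\alpha$ and $g^t>-\varepsilon/2$. Then $g^\tau+7\varepsilon/8\ge\varepsilon/8$ during the preceding $n_0$ rounds. There are two cases.

- If $w\le0$ at some time in these rounds, apply (17) from just after the last such time. The left side is at least $(\sqrt\alpha-O(\alpha))/(r+1)$, while the right side is at most $O(\alpha\log^2T)$. This case includes $t\le n_0$, because $w^0=0$.
- If $w>0$ throughout, apply (17) to all $n_0$ rounds. The left side is at least $-2\sqrt\alpha$, while the right side is at most $-c\varepsilon/8+o(1)$.

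Both cases are impossible for large $T$. So a coordinate moves only against a partial derivative of magnitude at least $\varepsilon/2$.

If $k$ coordinates move in a round, smoothness shows that the loss falls by at least

$$k\Big(\frac{\alpha\gamma\lambda\varepsilon}4-\frac{L\alpha^2\gamma^2\lambda^2}8\Big)\ge\frac{k\alpha\gamma\lambda\varepsilon}8 .$$

This proves (a). It also bounds the total number of moves by $8(F(0)-\inf F)\sqrt T/(\gamma\lambda\varepsilon)$, which proves (b).

**Large gradients force moves.** Suppose that $|g^s|>4\varepsilon$ and $s+n_0\le T$. During the next $n_0$ rounds, $g$ keeps its sign and has magnitude at least $15\varepsilon/4$. By (16) and the bound on the buffer,

$$|x^{s+n_0}-x^s|\ge c\varepsilon\big(\tfrac{15}4-2-\tfrac98\big)-o(1)\ge c\varepsilon/2 .$$

This window therefore contains at least $c\varepsilon/(\alpha\gamma\lambda)$ moves. Each move belongs to at most $n_0$ windows, so (b) leaves only $O(\sqrt T)$ such times $s$. The last $n_0$ rounds add $O(\sqrt T)$ more. Since $\|\nabla F\|_\infty\le M$ at the exceptional times, (c) follows. ∎
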